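# NONPARAMETRIC CAUSAL IDENTIFICATION UNDER MODULATION AND HIDDEN CONFOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state that changes the strength of causal links can reveal the graph of a fully observed linear system. We prove that it can also reveal the effect of every intervention on the observed variables of a nonlinear system with hidden confounders. The state multiplies each input and each observed output by an unknown log-linear gain. The acyclic graph, the hidden variables, the mechanisms and the noise laws are all unknown. Our main tool compares an average of the observed laws along one state direction with their limit along another: whenever the two agree, they give the causal effect. For positive variables, under a separation condition on the slopes and a completeness condition, this identifies all interventional distributions with no functional form for the mechanisms. We then show that one scalar state, observed on any interval, suffices for almost every choice of slopes. This covers analytic mechanisms under positive modulation and arbitrary bounded responses to Poisson inputs. For signed variables, it identifies all interventional moments of random-coefficient polynomial models, and we give a consistent estimator. Counterexamples mark the limits of the assumptions, and a lower bound shows that no fixed power of the modulation controls the sample size.

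## 1 INTRODUCTION

Variation across states can replace some of the experiments that causal inference would otherwise need. Methods based on heteroskedasticity use changing noise and fixed linear coefficients (Rigobon, 2003; Lewbel, 2012). Anonymous (2026) lets the coefficients move as well. In that model, three conditional covariances identify the graph if every edge is *unbalanced*, meaning that its coefficient and the relative noise scale grow at different rates. The result is linear and requires every variable to be observed. Does modulation still determine what an intervention would do when the mechanisms are unknown and causes are hidden?

We keep the log-linear gains and remove both restrictions. A temperature may, for example, scale the rate at which each molecule reaches its target, while the target's response is arbitrary and most molecules go unmeasured. Such a state is not a valid instrument, because it acts on the treatment, the outcome and the confounding paths together.

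Our main result starts from two ways to remove confounding. Weakening all edges into a treatment leaves it driven by its own noise. Rescaling all edges out of it changes the dose its children receive, without changing which units take which value. The analyst does not know which state directions perform these operations, and another model may assign them differently. We prove that the two operations check each other: any two directions that give the same answer give the correct one.

This argument uses a vector state of unbounded range. For analytic mechanisms, a single scalar state carries the same information, because rationally independent slopes can be separated within one function. An arbitrarily short interval of states then identifies the effects.

Section 2 gives the model, Section 3 the nonparametric theorem, Section 4 the scalar-state results, and Section 5 estimation and its limits. All proofs are in Appendix A.

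## 2 MODULATED MECHANISMS AND HIDDEN CONFOUNDING

**Assumption 1 (modulated causal model).** Let $G$ be a DAG with edge set $E$, observed nodes $O$ and finitely many hidden nodes. The observed state $V\in\mathbb R^q$ and the noises $N_i$ are mutually independent. Given $V=v$,

$$W_i=f_i\big((\theta_{ij}W_j)_{j\in\mathrm{pa}(i)},N_i\big),\qquad \theta_{ij}=e^{\eta_{ij}\cdot v},\qquad X_o=e^{a_o\cdot v}W_o\quad(o\in O).\tag{1}$$

Observed nodes are scalar, and hidden nodes may be vectors. Each $f_i$ is measurable. The law of $f_i(y,N_i)$ is weakly continuous in the input $y$, which ranges over a product of copies of $\mathbb R$ and $[0,\infty)$.

Only $(V,X)$ is observed. We call $\eta_{ij}$ the *imbalance* of the edge $j\to i$, and $Z_o=f_o(0,N_o)$ the *baseline* of $o$. The intervention $\mathrm{do}(X_S=x)$ at state $v$ sets $W_o=e^{-a_o\cdot v}x_o$ for $o\in S$. We fix a set $S\subseteq O$ of treatments, which may be all of $O$.

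Linear $f_i$ give the model of Anonymous (2026) with independent noises and a log-affine common variance factor. Our $\eta_{ij}$ is half of the imbalance defined there. With one hidden variable, nonzero imbalance is no longer enough.

**Proposition 1 (imbalance does not remove confounding).** *There are two linear models on the graph $U\to X\to Y$, $U\to Y$, with all edges unbalanced, that have the same observed law at every state and different effects of $X$ on $Y$.*

In that example the two paths from $U$ to $Y$ have the same total imbalance. The next condition excludes such ties.

**Assumption 2 (separation).** For every $o\in S$ there are $\phi_o,\psi_o\in\mathbb R^q$ such that

$$\eta_e\cdot\phi_o\begin{cases}>0&e\text{ enters }o,\\=0&\text{otherwise,}\end{cases}\qquad \eta_e\cdot\psi_o=\begin{cases}1&e\text{ leaves }o,\\0&\text{otherwise.}\end{cases}$$

These directions are not assumed known. They exist whenever the imbalances are linearly independent. They also exist if $\eta_{ij}=r_i+t_j$, where hidden nodes have $r=t=0$ and the $2|O|$ receiver and sender slopes of the observed nodes are linearly independent. In that case $q=2|O|$ suffices, however large the hidden system is.

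The analyst can always rescale the observed columns. We therefore append $|O|$ artificial state coordinates that multiply $X_o$ by $e^{u_o}$. Adjusting $\phi_o$ and $\psi_o$ in these coordinates, we may assume that

$$a_i\cdot\phi_o=a_i\cdot\psi_o=0\qquad(i\in O,\ o\in S).\tag{2}$$

## 3 IDENTIFICATION FROM CONDITIONAL LAWS

### 3.1 A CERTIFICATE FOR ONE TREATMENT

Call a positive random variable $Z$ *regular* if it has a density and $\mathbb E Z^{\mathrm it}\ne0$ for all real $t$. Lognormal, gamma and beta variables are regular. This is a completeness condition of the kind used in nonparametric instrumental regression (Newey & Powell, 2003).

**Assumption 3 (positive treatments).** For $o\in S$ and every input $y$, $f_o(y,N_o)>0$ almost surely. The baseline $Z_o$ is regular.

Let $P_v$, $v\in\mathbb R^q$, be laws of a positive treatment $X$ and an outcome vector $Y$. Let $Q_v(x,\cdot)$ be a Markov kernel, weakly continuous in $(v,x)$, and write $Q_vh(x)=\int h(y)\,Q_v(x,dy)$. We call $Q$ *certified* if there are vectors $\phi,\psi,a$ and a regular $Z$ such that the following hold for every $v$.

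**(C1)** The law of $X$ under $P_{v+\rho\psi}$ does not depend on $\rho\in\mathbb R$.

**(C2)** For every bounded continuous $h$ and every $w\in C_c(0,\infty)$,

$$\int_{\mathbb R}\mathbb E_{v+\rho\psi}\big[w(e^\rho X)\,h(Y)\big]\,d\rho=\int_0^\infty w(x)\,Q_vh(x)\,\frac{dx}{x}.\tag{3}$$

**(C3)** As $\tau\to\infty$, $P_{v-\tau\phi}$ converges weakly to the law with $X=e^{a\cdot v}Z$ and $Y\mid X\sim Q_v(X,\cdot)$.

Condition (C2) computes $Q$ as an average, and (C3) requires it to equal a limiting regression. All three conditions concern the observed laws alone.

**Lemma 2 (the causal kernel is certified).** *Under Assumptions 1–3, fix $R\subset S$, $o\in S\setminus R$ and positive values $x_R$. Let $P_v$ be the law of $X_o$ and $Y=X_{O\setminus(R\cup\{o\})}$ under $\mathrm{do}(X_R=x_R)$. Then the law of $Y$ under $\mathrm{do}(X_R=x_R,X_o=x)$ is a certified kernel for this family.*

**Theorem 3 (agreement implies uniqueness).** *A family $\{P_v\}$ has at most one certified kernel.*

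**Why agreement is enough.** Two certificates may use different directions and different baselines. Applying the limit of one to the average of the other expresses each kernel, in a limit, as a convolution of the other along $\psi'-\psi$. Regularity makes these convolutions injective. Either a limit removes all dependence on that direction, or one kernel is a bounded harmonic function of a random walk along it. In both cases the kernel is constant along $\psi'-\psi$, and the two kernels coincide.

### 3.2 ALL INTERVENTIONAL DISTRIBUTIONS

**Theorem 4 (nonparametric identification).** *Suppose two models satisfy Assumptions 1–3 and give the same law of $(V,X)$, with $V$ of full support. Then they give the same law of $X_{O\setminus S}$ under $\mathrm{do}(X_S=x)$, for every positive $x$ and every state. Their graphs, hidden variables, slopes and mechanisms may all differ.*

When every observed node satisfies the assumptions, this also identifies the direct causes of $X_i$ relative to $O$. They are the variables on which its law under $\mathrm{do}(X_{O\setminus\{i\}})$ depends. Separation is required of both candidate models, as faithfulness is in constraint-based discovery.

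Assumption 3 cannot be omitted. Without it, a gain can change the dependence between two variables while leaving both margins fixed.

**Proposition 5 (reversible unbalanced edges).** *There are separated models $X\to Y$ and $Y\to X$ with the same observed laws and different causal effects in each of these cases:*

*(i) both variables are positive and the baselines have densities, but are not regular;*

*(ii) both baselines are uniform on $[-1,1]$.*

## 4 IDENTIFICATION FROM A SCALAR STATE

**Assumption 4 (rational separation).** The state is scalar and its support contains an interval. Assumption 2 holds with $\phi_o(\eta_e)$ and $\psi_o(\eta_e)$ in place of the inner products, where $\phi_o,\psi_o:\mathbb R\to\mathbb R$ are $\mathbb Q$-linear.

Such maps exist whenever the imbalances are linearly independent over $\mathbb Q$. The condition therefore holds for almost every choice of slopes, on every graph.

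Write $M_m(\theta)=\mathbb E\prod_{o\in O}W_o^{m_o}$ for a moment as a function of the gain vector. Call a model *analytic* if either

- every $M_m$ extends to an entire function, or
- every $M_m$ is real-analytic near $[0,\infty)^E$ and all imbalances are positive.

Under positive imbalances, the second case includes all mechanisms that are real-analytic in their inputs and in a compactly supported noise vector. Michaelis–Menten responses and sigmoid networks are examples.

The first case includes polynomial mechanisms. It also includes bounded nonnegative systems in which each node receives independent counts with laws $\mathrm{Poisson}(c\,\theta_{ij}W_j)$ and responds to them arbitrarily, since the Poisson series converges for all complex gains. As $c\to\infty$, such responses approximate any bounded nonnegative mechanism of Assumption 1 (Szász, 1950).

Given two scalar-state models, let $\Lambda$ be the $\mathbb Q$-span of all their slopes. A *lifted state* is a $\mathbb Q$-linear map $z:\Lambda\to\mathbb R$. At $z$, each gain $e^{\lambda v}$ is replaced by $e^{z(\lambda)}$. Lifted states form a finite-dimensional real vector space, in which the actual states form the line $z(\lambda)=v\lambda$.

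**Lemma 6 (one interval determines all lifted states).** *If two analytic models have the same observed moments on an interval of states, they have the same observed moments at every lifted state.*

**Theorem 7 (one state identifies all effects).** *Suppose two analytic models satisfy Assumptions 1, 3 and 4, and their observed variables are bounded at each gain vector. If they give the same law of $(V,X)$, they give the same law under $\mathrm{do}(X_S=x)$ for every positive $x$ and every $v\in\mathbb R$.*

The models in Proposition 5(ii) are bounded and analytic, so this theorem does not extend to signed treatments. Polynomial structure restores identification. Call a model *polynomial* if each $f_i(y,N_i)$ is a polynomial of bounded degree in $y$, with coefficients that are arbitrary functions of $N_i$ having all moments.

**Theorem 8 (signed polynomial models).** *Suppose two polynomial models satisfy Assumptions 1 and 4. In both, let each treatment baseline be atomless with $\mathbb E e^{c|Z_o|}<\infty$ for some $c>0$. If their observed moments agree on an interval of states, all their moments under $\mathrm{do}(X_S=x)$ agree, for every real $x$ and every $v$.*

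The degrees need not be known, and the coefficients need not be generic. In particular, the theorem covers linear Gaussian models with any number of hidden confounders and mediators.

## 5 ESTIMATION AND STATISTICAL LIMITS

### 5.1 CONSISTENCY WITHOUT THE GRAPH

Let $\mathcal M_L$ consist of the scalar-state polynomial models, together with a law for $V$ on $[-L,L]$, that satisfy these bounds:

- The number of nodes, their dimensions, the degrees and the absolute slopes are at most $L$.
- Every random coefficient $C$ has $\mathbb E e^{|C|/L}\le2$, and every observed baseline has a density bounded by $L$.
- $\big|\sum_ek_e\eta_e\big|\ge L^{-1}\|k\|_\infty^{-L}$ for every nonzero $k\in\mathbb Z^E$.

By Borel–Cantelli, almost every imbalance vector meets the last bound for some $L$.

Let $D$ be the $L^2$ distance between characteristic functions under a standard Gaussian weight. Given $n$ independent observations of $(V,X)$, find the least $L\le n$ for which some member of $\mathcal M_L$ has observed law within $D$-distance $n^{-1/4}$ of the empirical law. Return the interventional moments of any such member, or zero if there is none.

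**Theorem 9 (consistency).** *If the true model lies in some $\mathcal M_L$ and the support of $V$ contains an interval, every estimated interventional moment converges almost surely to its true value.*

The estimator is an exhaustive search, and we make no claim about its computational cost.

### 5.2 THE COST OF HIDDEN CONFOUNDERS

Restricting the state to $[-\varepsilon,\varepsilon]$ is equivalent to multiplying all slopes by $\varepsilon$. Without hidden variables, orienting an edge costs order $\varepsilon^{-4}$ observations (Anonymous, 2026). With them, the exponent is unbounded.

**Theorem 10 (no universal rate).** *For every $J\ge1$ there are two linear Gaussian models with observed variables $X,Y$, with $3J$ hidden confounders and with rationally independent imbalances, such that $X$ affects $Y$ in exactly one of them and*

$$\mathrm{KL}(P_v\,\|\,P'_v)=O(v^{2J})\qquad(v\to0).$$

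*If $n$ independent observations have states in $[-\varepsilon_n,\varepsilon_n]$ and $n\varepsilon_n^{2J}\to0$, the optimal equal-prior testing error tends to $1/2$.*

## 6 RELATED WORK

**Heterogeneity and hidden variables.** The closest work is Anonymous (2026), from which we take the log-linear gains and the notion of imbalance. For fully observed linear systems it needs less than we do: three covariances, nonzero imbalances and no restriction on a common variance factor. Zhou et al. (2022) allow varying coefficients and confounding in a linear Gaussian model with constant noise covariance. Their multivariate graph theorem excludes confounding between a node and its parent. Zou et al. (2026) and Xu et al. (2026) use noise heterogeneity under hidden confounding, with fixed linear effects. Montagna & Locatello (2026) identify nonlinear graphs when the map from noise to data is invertible and invariant. Linear non-Gaussian models with hidden variables retain ambiguities, characterized by Dai et al. (2026). The exchange of two noises in Proposition 1 is the one found by Hoyer et al. (2008).

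**Known and unknown identifying directions.** For a known direction, (C3) is identification at infinity (Chamberlain, 1986; Heckman, 1990). Equation 3 is close to the special-regressor integral of Lewbel (2000), applied to an edge intervention (Shpitser & Tchetgen Tchetgen, 2016). Theorem 3 shows that neither direction needs to be known. Methods for unknown intervention targets with hidden variables generally return an equivalence class of graphs (Jaber et al., 2020), which can leave effects undetermined. Lemma 6 adapts Bohr's (1913) correspondence between Dirichlet series and power series. Separating parameters through incommensurate rates also appears in sensitivity analysis (Cukier et al., 1973).

## 7 CONCLUSION

Modulation can identify causal effects without linearity and without observing the confounders. For positive treatments, agreement between an average and a limit of the observed laws certifies the interventional distribution. For analytic and polynomial mechanisms, one scalar state supplies the required information. The results rely on acyclicity, a measured state and exactly log-linear gains, and their statistical cost can grow rapidly with the hidden system.

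## REFERENCES

Anonymous. Causal reversal and identification under coefficient modulation. Submitted to ICLR 2027, 2026.

H. Bohr. Über die Bedeutung der Potenzreihen unendlich vieler Variabeln in der Theorie der Dirichletschen Reihen. *Nachr. Ges. Wiss. Göttingen*, 441–488, 1913.

G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32:189–218, 1986.

G. Choquet, J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250:799–801, 1960.

R. I. Cukier et al. Study of the sensitivity of coupled reaction systems to uncertainties in rate coefficients. I. Theory. *J. Chem. Phys.* 59:3873–3878, 1973.

H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

J. Heckman. Varieties of selection bias. *Amer. Econ. Rev.* 80(2):313–318, 1990.

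P. O. Hoyer, S. Shimizu, A. J. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49:362–378, 2008.

A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: characterization and learning. *NeurIPS*, 2020.

A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97:145–177, 2000.

A. Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econ. Stat.* 30:67–80, 2012.

F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

W. K. Newey, J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica* 71:1565–1578, 2003.

R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.* 85:777–792, 2003.

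I. Shpitser, E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Ann. Statist.* 44:2433–2466, 2016.

O. Szász. Generalization of S. Bernstein's polynomials to the infinite interval. *J. Res. Nat. Bur. Standards* 45:239–245, 1950.

N. Wiener. Tauberian theorems. *Ann. of Math.* 33:1–100, 1932.

D. Xu, A. Hyvärinen, S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.

F. Zhou, K. He, Y. Ni. Causal discovery with heterogeneous observational data. *UAI*, 2022.

J. Zou, W. Li, W. Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219, 2026.

## A PROOFS FOR IDENTIFICATION AND ESTIMATION

### A.1 PROOF OF LEMMA 2

By induction along a topological order, the joint law of the $W_i$ is weakly continuous in the gains $\theta\in[0,\infty)^E$ and in any values fixed by intervention.

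Let $X(v)$ be the treatment at state $v$. Let $Y(v,x)$ be the outcome when the treatment is set to $x$, computed from the same noises, and let $Q_v(x,\cdot)$ be its law. Then $Q$ is weakly continuous, and $P_v$ is the law of $\big(X(v),Y(v,X(v))\big)$. Take $\phi=\phi_o$, $\psi=\psi_o$, $a=a_o$ and $Z=Z_o$. By equation 2, neither direction changes an output gain or the fixed values $W_R$.

Moving by $\rho\psi$ multiplies the gains leaving $o$ by $e^\rho$ and changes nothing else. Acyclicity gives

$$X(v+\rho\psi)=X(v),\qquad Y(v+\rho\psi,x)=Y(v,e^\rho x).$$

The first identity is (C1). By Fubini, the left side of equation 3 equals

$$\mathbb E\int w\big(e^\rho X(v)\big)\,h\big(Y(v,e^\rho X(v))\big)\,d\rho.$$

The substitution $x=e^\rho X(v)$ gives (C2).

Along $-\phi$, the gains entering $o$ tend to zero and the others stay fixed. In the limiting system $X=e^{a\cdot v}Z$ and $Y=Y(v,X)$. The function $Y(v,\cdot)$ does not involve $N_o$, so it is independent of $Z$. This gives (C3). □

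### A.2 PROOF OF THEOREM 3

We use two classical facts about a bounded continuous $u:\mathbb R\to\mathbb R$ and a probability law $\nu$ with a density.

- If $\hat\nu$ has no real zero and $u*\nu=0$, then $u=0$ (Wiener, 1932).
- If $u*\nu=u$, then $u$ is constant (Choquet & Deny, 1960).

Let $(Q,\phi,\psi,a,Z)$ and $(Q',\phi',\psi',a',Z')$ be two certificates. Fix a bounded continuous $h$. Put $T=\log X$, $\xi=\log Z$ and $F(v,t)=Q_vh(e^t)$, and define $\xi'$ and $F'$ likewise. Both $F$ and $F'$ are bounded and continuous. Write $\mathsf S_zF(v,t)=F(v+z,t)$, and say that $F$ is *invariant along* $z$ if $\mathsf S_{sz}F=F$ for all real $s$. We must show that $F=F'$.

*Step 1: symmetries of a certificate.* Replacing $v$ by $v+\rho\psi$ in equation 3 and shifting the integration variable gives

$$F(v+\rho\psi,t)=F(v,t+\rho).\tag{4}$$

The law of $X$ is invariant along both $\psi$ and $\psi'$. By (C3), so is the law of $\xi+a\cdot v$. Hence $a\cdot\psi=a\cdot\psi'=0$, and the same holds for $a'$.

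The limit in (C3) is unchanged when $v$ is replaced by $v+s\phi$. Therefore $a\cdot\phi=0$, and $F(v+s\phi,t)=F(v,t)$ for $t$ in the support of $\xi+a\cdot v$. For a general $t$, choose $\rho$ so that $t-\rho$ lies in that support. Applying the last identity at $v+\rho\psi$ and using equation 4 gives $F(v+s\phi,t)=F(v,t)$. Thus $F$ is invariant along $\phi$, and likewise $F'$ along $\phi'$.

*Step 2: the limit of one certificate applied to the other.* Put $\chi=\psi'-\psi$, so that $a\cdot\chi=a'\cdot\chi=0$. For bounded continuous $H$, define

$$\mathsf AH(v,t)=\mathbb E\,H\big(v+(t-a\cdot v-\xi)\chi,\ t\big),\qquad \mathsf A'H(v,t)=\mathbb E\,H\big(v-(t-a'\cdot v-\xi')\chi,\ t\big).$$

Let $w\in C_c(\mathbb R)$. By (C2) for $Q'$ and (C3) for $Q$,

$$\begin{aligned}\int w(t)F'(v-\tau\phi,t)\,dt&=\int\mathbb E_{v-\tau\phi+\rho\psi'}\big[w(T+\rho)h(Y)\big]\,d\rho\\&\longrightarrow\int\mathbb E\big[w(\xi+a\cdot v+\rho)\,F(v+\rho\psi',\,\xi+a\cdot v)\big]\,d\rho.\end{aligned}$$

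The integrands converge for each $\rho$. By (C1) they are bounded by $\|h\|_\infty\,\mathbb E_{v-\tau\phi}|w(T+\rho)|$. These bounds converge pointwise, and they and their limit all have integral $\|h\|_\infty\|w\|_1$. Generalized dominated convergence therefore justifies the limit.

Substitute $t=\xi+a\cdot v+\rho$. By equation 4, $F(v+\rho\psi',t-\rho)=F(v+\rho\chi,t)$, so the limit equals $\int w(t)\,\mathsf AF(v,t)\,dt$. Together with the symmetric statement, this gives

$$\lim_{\tau\to\infty}\mathsf S_{-\tau\phi}F'=\mathsf AF,\qquad\lim_{\tau\to\infty}\mathsf S_{-\tau\phi'}F=\mathsf A'F'.\tag{5}$$

The convergence holds for each $v$, against test functions in $t$. The limits are continuous, so identities between them hold pointwise.

*Step 3: the averaging operators.* For fixed $t$, on each line $v+\mathbb R\chi$, the operator $\mathsf A$ is a translation followed by convolution with the law of $\xi$. By regularity and Wiener's theorem it is injective. It fixes every function invariant along $\chi$. The same holds for $\mathsf A'$. Direct substitution gives

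$$\mathsf S_z\mathsf A=\mathsf A\,\mathsf S_{z-(a\cdot z)\chi},\qquad \mathsf S_z\mathsf A'=\mathsf A'\,\mathsf S_{z+(a'\cdot z)\chi}.\tag{6}$$

Put $\alpha=a\cdot\phi'$ and $\alpha'=a'\cdot\phi$. By Step 1 and equation 5, $\mathsf AF$ is invariant along $\phi'$, and $\mathsf A'F'$ along $\phi$. Equation 6 and injectivity now show that

$$F\text{ is invariant along }\phi'-\alpha\chi,\qquad F'\text{ is invariant along }\phi+\alpha'\chi.\tag{7}$$

*Step 4: one kernel is invariant along $\chi$.* Suppose $\alpha'\ne0$. Equations 5 and 7 give $\mathsf AF=\lim_\tau\mathsf S_{\tau\alpha'\chi}F'$. Shifting $\tau$ does not change this limit, so $\mathsf AF$ is invariant along $\chi$. By equation 6 and injectivity, so is $F$. If $\alpha\ne0$, the same argument applies to $F'$.

If $\alpha=\alpha'=0$, equations 5 and 7 give $F'=\mathsf AF$ and $F=\mathsf A'F'$. With $\xi$ and $\xi'$ independent, it follows that

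$$F(v,t)=\mathbb E\,F\big(v+[(a'-a)\cdot v+\xi'-\xi]\,\chi,\ t\big).$$

On each line $v+\mathbb R\chi$, the step in brackets has a fixed law with a density. The Choquet–Deny theorem makes $F$ constant on that line.

*Step 5: equality.* By symmetry, suppose $F$ is invariant along $\chi$. By equation 7 it is also invariant along $\phi'$. Equation 5 then gives $\mathsf A'F'=F=\mathsf A'F$, and injectivity gives $F'=F$. □

### A.3 PROOF OF THEOREM 4

Full support and weak continuity make the observed laws agree at every state. They then agree on the artificial coordinates too. Suppose the laws under $\mathrm{do}(X_R=x_R)$ agree at all states, for some $R\subset S$, and take $o\in S\setminus R$. By Lemma 2, each model supplies a certified kernel for this common family. By Theorem 3 the kernels coincide, so the claim holds for $R\cup\{o\}$. Induction from $R=\emptyset$ finishes the proof. □

### A.4 PROOFS OF LEMMA 6 AND THEOREM 7

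Fix $m$. At a lifted state the observed moment is

$$\mu(z)=e^{z(\sum_om_oa_o)}\,M_m\big((e^{z(\eta_e)})_{e\in E}\big).$$

This function and its counterpart $\mu'$ are real-analytic. They agree on an interval of actual states, hence on the whole line of actual states.

Choose $v_0$ so that, in both models, the gains at $v_0$ lie strictly inside a polydisc where the Taylor series of $M_m$ at zero converges absolutely. Any $v_0$ works for an entire function. If all imbalances are positive, any sufficiently negative $v_0$ works. Collecting terms of equal exponent gives

$$\mu(z)-\mu'(z)=\sum_{\lambda\in\Lambda}c_\lambda e^{z(\lambda)},$$

with absolute convergence for lifted states $z$ near $v_0$.

The series $\sum_\lambda c_\lambda e^{\lambda v}$ converges absolutely and uniformly on a vertical strip around $\operatorname{Re}v=v_0$. It vanishes on a real segment, hence on the strip. Set $v=v_0+\mathrm iy$, multiply by $e^{-\mathrm i\lambda y}$, average over $y\in[-K,K]$ and let $K\to\infty$. This gives $c_\lambda=0$ for each $\lambda$. Thus $\mu=\mu'$ on an open set of lifted states, and hence everywhere. This proves Lemma 6.

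For Theorem 7, boundedness turns equality of moments into equality of laws at every lifted state. Assumption 4 is Assumption 2 for the lifted models. Apply Theorem 4 and restrict its conclusion to the actual states. □

### A.5 PROOF OF THEOREM 8

Lift the state by Lemma 6 and append the artificial coordinates. Write $v$ for the resulting vector state. The observed moments agree for all $v$, and equation 2 holds in each model. Fix one treatment $X$, with $\phi,\psi,a,Z$ as in Appendix A.1, and use primes for the second model.

*Step 1: degrees.* Every variable is a finite sum $\sum_\lambda C_\lambda e^{\lambda\cdot v}$, whose random coefficients have all moments. We omit terms that vanish almost surely. The *$z$-degree* of a term is $\lambda\cdot z$, and $[R]_z$ denotes the part of $R$ of $z$-degree zero.

If $R_*$ is the part of $R\ne0$ of least $z$-degree, then $\mathbb ER_*^2$ is nonzero and is the part of $\mathbb ER^2$ of least $z$-degree. Thus $\mathbb ER^2$ determines the convex hull of the exponents of $R$. Each observed variable therefore has the same hull in both models.

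In the first model, $X$ has $\psi$-degree zero and nonnegative $\phi$-degrees, with $[X]_\phi=e^{a\cdot v}Z$. Every other observed variable has the form

$$Y=\sum_kG_kX^k,$$

where $\sum_kG_kx^k$ is its value under $\mathrm{do}(X=x)$. As in Appendix A.1, $G_k$ has $\psi$-degree $k$ and $\phi$-degree zero, and it does not involve the treatment's noise. The analogous statements hold in the second model.

Because the hulls agree, $X$ and $X'$ have degree zero for both $\psi$ and $\psi'$. For the same reason, all observed variables in both models have nonnegative $\phi$-degrees and nonnegative $\phi'$-degrees.

*Step 2: a transfer identity.* Let $H,H'$ be random exponential sums with all moments, and let $k,j\ge0$ be integers. Suppose that:

- $H$ has $\phi$-degree zero and is independent of $Z$;
- $H'X'^{\,j}$ has nonnegative $\phi$-degrees;
- $\mathbb E[X^{p+k}H]=\mathbb E[X'^{\,p+j}H']$ for all integers $p\ge0$;
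- either $k=j$ or $\mathbb EH\not\equiv0$.

We claim that $Z^{k-j}$ is integrable and

$$[\mathbb EH']_\phi=e^{(k-j)a\cdot v}\;\mathbb E[Z^{k-j}]\;\mathbb EH.\tag{8}$$

Put $U=[X']_\phi$. Taking degree-zero parts of $\mathbb EX'^{\,p}=\mathbb EX^p$ shows that, at each $v$, $U$ has the moments of $e^{a\cdot v}Z$. The exponential moment makes their laws equal, so $U\ne0$ almost surely. Consequently $H'$ has no negative $\phi$-degree: otherwise its lowest part times $U^j$ would be a nonzero part of $H'X'^{\,j}$ of negative degree.

Taking degree-zero parts in the third hypothesis now gives

$$\mathbb E\Big[U^p\big(U^j[H']_\phi-U^k\,\mathbb EH\big)\Big]=0\qquad(p\ge0).$$

Polynomials are dense in $L^2$ of a law with an exponential moment. Hence $\mathbb E\big([H']_\phi\mid U\big)=U^{k-j}\,\mathbb EH$, and taking expectations proves the claim. It also holds with the two models exchanged.

*Step 3: the two gradings agree.* Fix a nonzero observed variable $Y$ other than the treatment. Project its hull to the plane by $\lambda\mapsto(\lambda\cdot\psi,\lambda\cdot\psi')$, and let $(k,j)$ be a vertex of the image. The parts of $Y$ and $Y'$ of this bidegree are nonzero. By Step 1 they have the forms $GX^k$ and $G'X'^{\,j}$, where $G$ is a part of $G_k$ and $G'$ is a part of $G'_j$.

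Let $r\in\{2,4\}$. Since $(k,j)$ is a vertex, comparing the parts of bidegree $(rk,rj)$ in $\mathbb E[X^pY^r]=\mathbb E[X'^{\,p}Y'^{\,r}]$ gives

$$\mathbb E[X^{p+rk}G^r]=\mathbb E[X'^{\,p+rj}G'^{\,r}].$$

The sums $g=\mathbb EG^r$ and $g'=\mathbb EG'^{\,r}$ are nonzero. Step 2, applied in both directions, yields

$$[g']_\phi=c_r\,e^{r(k-j)a\cdot v}g,\qquad[g]_{\phi'}=c'_r\,e^{r(j-k)a'\cdot v}g',$$

where $c_r=\mathbb EZ^{r(k-j)}$ and $c'_r=\mathbb EZ'^{\,r(j-k)}$ are finite and positive. Each of $g,g'$ thus has at least as many terms as the other, so neither bracket removes a term. Substituting one identity into the other gives $c_2c'_2=c_4c'_4=1$.

If $k\ne j$, the atomless baselines give $c_4>c_2^2$ and $c'_4>c_2'^{\,2}$, a contradiction. All vertices therefore lie on the diagonal. Hence the $\psi$-degree and the $\psi'$-degree agree on every term of every observed variable, in both models.

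*Step 4: interventional moments.* Write any monomial in the other observed variables as $\sum_kH_kX^k$, so that its mean under $\mathrm{do}(X=x)$ is $\sum_kx^k\,\mathbb EH_k$. Define $H'_k$ likewise. By Step 3, comparing parts of $\psi$-degree $k$ gives

$$\mathbb E[X^{p+k}H_k]=\mathbb E[X'^{\,p+k}H'_k]\qquad(p\ge0).$$

Equation 8 with $j=k$ gives $[\mathbb EH'_k]_\phi=\mathbb EH_k$ and $[\mathbb EH_k]_{\phi'}=\mathbb EH'_k$. Each sum is a part of the other, so they are equal.

After this intervention, the two systems again have equal observed moments. By equation 2 they retain the structure used in Step 1 for every remaining treatment. Induction over $S$ completes the proof. □

### A.6 PROOF OF THEOREM 9

Each $\mathcal M_L$ is compact when laws carry the weak topology. There are finitely many graphs, the slopes lie in closed bounded sets, and the constraints on laws are closed and tight. The law of $(V,X)$ is continuous on $\mathcal M_L$. So are the interventional moments, because the exponential bounds give uniform integrability.

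The expected $D$-distance between the empirical and true laws is at most $n^{-1/2}$, and one observation changes that distance by at most $2/n$. By the bounded-differences inequality, it is eventually below $n^{-1/4}$ almost surely.

Let $L_*$ be the least index whose class contains a model with the true observed law. By compactness, smaller classes stay at positive distance from that law. The procedure therefore eventually selects $L_*$, and every limit point of the selected models has the true observed law. Theorem 8 applies to such a limit and the true model. Continuity then gives convergence of the interventional moments. □

### A.7 PROOF OF THEOREM 10

Take $u_1=(1,1)^\top$, $u_2=(1,-1)^\top$ and $u_3=(1,2)^\top$. The matrices $u_iu_i^\top$ form a basis of the symmetric $2\times2$ matrices. With unit noises and $3J$ standard Gaussian confounders, the observed covariance is

$$\Sigma_c(v)=I+\sum_{i\le3,\ j\le J}c_{ij}\,\ell_{ij}(v)\ell_{ij}(v)^\top,\qquad\ell_{ij}(v)=\big(u_{i1}e^{\alpha_{ij}v},\ u_{i2}e^{\beta_{ij}v}\big)^\top,$$

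where $c_{ij}>0$.

When $\alpha_{ij}=\beta_{ij}=j/2$, the linear map from $c$ to the derivatives of $\Sigma_c-I$ at zero, of orders $0,\dots,J-1$, is invertible by the Vandermonde determinant. It remains invertible for nearby slopes. Choose nearby slopes that, together with one further slope $\eta$, are rationally independent.

For the first model, take $c=\mathbf 1$ and add the edge $X\to Y$ with coefficient $be^{\eta v}$. Its covariance is

$$K_b\,\Sigma_{\mathbf 1}K_b^\top,\qquad K_b=\begin{pmatrix}1&0\\be^{\eta v}&1\end{pmatrix}.$$

For a small fixed $b\ne0$, invertibility gives $c'>0$ such that $\Sigma_{c'}$ has the same derivatives through order $J-1$. Let $\Sigma_{c'}$, with no edge between $X$ and $Y$, define the second model.

The two covariances are positive definite and differ by $O(v^J)$, so the Gaussian divergence is $O(v^{2J})$. Additivity of the divergence and Pinsker's inequality give the testing statement. □

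### A.8 PROOFS OF PROPOSITIONS 1 AND 5

For Proposition 1, let $\theta_1,\theta_2$ be gains with positive slopes, and set

$$X=N_1+\theta_1U,\qquad Y=N_2+\theta_2X+\theta_1\theta_2U.$$

The same variables satisfy

$$X=\theta_1\big(U+\theta_1^{-1}N_1\big),\qquad Y=N_2+2\theta_2X-\theta_2N_1.$$

This is a second model of the form of equation 1, with $N_1$ as the confounder and $U$ as the treatment's own noise. Its edge gains are $\theta_1^{-1}$, $\theta_1\theta_2$ and $\theta_2$. All edges are unbalanced in both models, and the effects are $\theta_2$ and $2\theta_2$.

For Proposition 5(i), let $p(s)=(1-\cos s)/(\pi s^2)$, whose Fourier transform is supported in $[-1,1]$. Choose a nonzero real Schwartz function $k$ with $|k|\le1$ whose transform vanishes on that interval. Then $\int p(t)k(u+t)\,dt=0$ for every $u$.

Let $\log X$ have density $p$. Given the input $y=e^vX$, let $\log Y$ have density $p(t)\{1+k(\log y+t)\}$, which tends to $p$ as $y\to0$. The joint density of the logarithms is

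$$p(s)\,p(t)\,\{1+k(s+t+v)\}.$$

It is symmetric, so exchanging $X$ and $Y$ gives a reverse model with the same observed laws. Intervening on $X$ changes the law of $Y$ only in the forward model. Both models have a single edge of imbalance one and are therefore separated.

For (ii), let $X$ be uniform on $[-1,1]$. Given the input $y=e^vX$, let $Y$ have density $\{1+\sin(yt)\}/2$ on $[-1,1]$. The joint density $\{1+\sin(e^vst)\}/4$ is again symmetric, and the same argument applies. □
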